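# Exactly Unbiased Composite Quantile Regression and One-Round Averaging over Any Number of Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract:** Averaging local fits is the cheapest form of distributed estimation. For robust regression, however, the local biases survive the averaging and limit the number of nodes. We ask whether composite quantile regression can be made exactly unbiased, as least squares is, without losing its efficiency. We show that it can, when the noise is independent of the covariates. We fit a smoothed composite quantile loss to the design together with a permuted copy of it, and subtract the coefficients of the copy. The result is unbiased in finite samples for noise of unknown shape, including skewed and Cauchy-tailed noise. With $n$ observations per node and $p=o(n)$ sub-Gaussian covariates, one round of averaging attains the full-sample composite quantile variance for every linear contrast, uniformly in the number of nodes $m$. Without the copy, averaging can fail once $mp^2\gg n$, even when $m=1$. We also obtain support recovery in one round, and extend it to ultrahigh dimensions for covariates with a known local dependence structure.

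*Key words and phrases:* Composite quantile regression, divide and conquer, heavy-tailed noise, permutation, support recovery, unbiased estimation.

## 1. Introduction

Suppose that $N=mn$ independent and identically distributed (i.i.d.) observations are stored on $m$ nodes, $n$ to a node, and follow the model
$$Y=\mathbf x^{\mathrm T}\beta^*+\varepsilon. \tag{1.1}$$
Here $\mathbf x\in\mathbb R^p$ has mean zero and covariance $\Sigma$. The noise $\varepsilon$ absorbs the intercept, is independent of $\mathbf x$, and has an unknown density $f$.

Fix levels $0<\tau_1<\cdots<\tau_K<1$, and let $\alpha_k^*$ be the corresponding quantiles of $\varepsilon$. The composite quantile regression (CQR) of Zou and Yuan (2008) minimizes a sum of check losses $\rho_{\tau_k}(u)=\{\tau_k-I(u<0)\}u$, with $K$ intercepts and a common slope. For fixed $p$, its asymptotic covariance is $\sigma^2\Sigma^{-1}/N$, where
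$$\sigma^2=\frac{\sum_{k,k'}\{\min(\tau_k,\tau_{k'})-\tau_k\tau_{k'}\}}{\{\sum_kf(\alpha_k^*)\}^2}. \tag{1.2}$$
This is finite under heavy tails, where least squares (LS) fails. LS keeps one advantage: it is exactly unbiased, so local LS fits can be averaged over any number of nodes.

The bias of quantile fits is a main reason for using multi-round algorithms. For averaged quantile regression in fixed dimension, Volgushev et al. (2019) show that $m=o(N^{1/2}/\log N)$ suffices to retain the full-sample limit law, and that $m=o(N^{1/2})$ is necessary over their model class. Zhao et al. (2014) also restrict $m$ when averaging debiased CQR estimates. For smooth losses, removing the leading bias term relaxes the restriction but does not eliminate it (Zhang et al., 2013). Chen, Gu, Zou and Zhu (2023) cite this obstacle and develop an iterative algorithm for sparse CQR in model (1.1).

That model contains a symmetry which these methods leave unused: given the design, the errors are exchangeable. This suggests a question. *Is there an estimator that is exactly unbiased, whatever the shape of the noise, and is as efficient as CQR?*

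The familiar robust estimators do not settle it, because their unbiasedness rests on symmetry of the noise or of the design. Even the Theil–Sen slope can be biased when both symmetries are absent (Wang and Yu, 2005).

We answer the question affirmatively. Our estimator is unbiased given the design, provided that the noise has a moment of some positive order (Theorem 1). Its average over the nodes has covariance $\{1+o(1)\}\sigma^2\Sigma^{-1}/N$, and every contrast is asymptotically normal, whenever $p=o(n)$ (Theorem 2). There is no condition on $m$, and each node sends $p$ numbers once. Thresholding recovers the support at the signal strength $[\log\{\max(p,n)\}/N]^{1/2}$, without an irrepresentable condition (Theorems 3 and 4).

Two facts drive the proof. The error made in linearizing the fit has negligible *variance* in every direction, although its mean can be much larger than $n^{-1/2}$. The permuted copy makes that *mean* exactly zero.

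Section 2 gives the method, and Section 3 the theory. Section 4 shows what happens without the copy, and Section 5 concludes. All proofs are in the Supplementary Material that follows.

We write $|\cdot|_q$ for vector norms, $\|\cdot\|_{\rm op}$ for the operator norm, $\Lambda_{\min}$ for the smallest eigenvalue, and $\|Z\|_q=(E|Z|^q)^{1/q}$. The positive constants $c,C$ may change between appearances. Unless stated otherwise, they depend only on the fixed quantile levels and on the constants in (C1) and (C2) below. They never depend on $m$, $n$, $p$, the bandwidth $h$, or the number of permutations $L$.

## 2. Unbiased CQR

### 2.1 A permuted copy of the design

Consider one node, with $n$ even and design matrix $\mathbf X$. For $0<h\le1$, let
$$\ell_k(u)=\tau_ku+h\log(1+e^{-u/h}).$$
This is the check loss convolved with a logistic kernel; see He et al. (2023) and Moon and Zhou (2022) for convolution smoothing. It is strictly convex, and $0\le\ell_k-\rho_{\tau_k}\le h\log2$.

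A *matching* is a permutation $\pi$ that exchanges the indices $1,\dots,n$ in $n/2$ disjoint pairs. Let $\mathbf X_\pi$ have rows $\mathbf x_{\pi(i)}^{\mathrm T}$, and set $\mathbf W_\pi=(\mathbf 1,\mathbf X,\mathbf X_\pi)$. When $\mathbf W_\pi$ has full column rank, define
$$(\widehat\alpha,\widehat b,\widehat b')=\arg\min_{\alpha,b,b'}\sum_{i=1}^n\sum_{k=1}^K\ell_k\big(Y_i-\alpha_k-\mathbf x_i^{\mathrm T}b-\mathbf x_{\pi(i)}^{\mathrm T}b'\big),\qquad D_\pi=\widehat b-\widehat b'. \tag{2.1}$$
The true coefficient of the copy is zero. Exchanging the errors within the pairs exchanges $\widehat b-\beta^*$ and $\widehat b'$. Thus the observable vector $\widehat b'$ has the same distribution as the estimation error of $\widehat b$.

Subtracting $\widehat b'$ removes the bias but doubles the variance. We recover the loss by using several matchings. For $1\le l\le L\le n/2$, let $\pi_l$ pair each $i\le n/2$ with $n/2+i'$, where $i'\in\{1,\dots,n/2\}$ and $i'\equiv i+l \pmod{n/2}$. No pair occurs twice. The local estimate is
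$$T=L^{-1}\sum_{l=1}^LD_{\pi_l}. \tag{2.2}$$

### 2.2 Distributed estimation

When $m$ is unrestricted, some nodes may have degenerate designs. Let $\delta\in(0,1]$ be an exponent with $E|\varepsilon|^\delta<\infty$; for example, $\delta=1/2$ covers Cauchy tails. Put $\tau=\min(\tau_1,1-\tau_K)$, $\nu=\lceil4/\delta\rceil$ and $\kappa=\tau/(4\nu)$. A node reports only if, for each $\mathbf W=\mathbf W_{\pi_l}$,
$$\Lambda_{\min}(\mathbf W^{\mathrm T}\mathbf W)\ge1\quad\text{and}\quad\max_i\{\mathbf W(\mathbf W^{\mathrm T}\mathbf W)^{-1}\mathbf W^{\mathrm T}\}_{ii}\le\kappa. \tag{2.3}$$
This rule uses only the covariates. We have not optimized $\kappa$.

**Algorithm 1** (One-round unbiased CQR).

1. Each node checks (2.3). Let $I_j$ indicate that node $j$ passes.
2. Each node that passes computes $T_j$ from (2.2) and sends it to the center.
3. The center returns $\overline\beta=M^{-1}\sum_jI_jT_j$, where $M=\sum_jI_j$. If $M=0$, it returns zero.

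### 2.3 More covariates than local observations

If $p\gg n$, suppose that each coordinate $a$ has a known window $\mathcal A_a\ni a$ of covariates, as in (C3) below, and that $|\beta^*|_2\le C_\beta$.

Each node uses $n_0\le n/2$ observations, with $n_0$ even, to compute a pilot estimate $\widetilde\beta$ with $|\widetilde\beta|_2\le C_\beta$. One choice is the penalized CQR of Gu and Zou (2020), projected onto this ball. The choice $n_0=0$, $\widetilde\beta=0$ is also allowed.

On its remaining observations, the node applies (2.2) and (2.3) to the response $Y-\mathbf x^{\mathrm T}\widetilde\beta$ and the covariates $\mathbf x_{\mathcal A_a}$, with $L\le(n-n_0)/2$. It reports $\widetilde\beta_a$ plus the fitted coefficient of covariate $a$. The center averages the reports for each coordinate. We call this the *windowed algorithm*. It also uses one round and at most $p$ numbers per node.

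## 3. Theoretical Results

We use the following conditions.

**(C1)** The density $f$ is Lipschitz with constant $C_L$, and $f(\alpha_k^*)\ge\underline f>0$ for all $k$. Also, $E|\varepsilon|^\delta\le C_\delta$.

**(C2)** The eigenvalues of $\Sigma$ lie in $[c_0^{-1},c_0]$, and $E\exp\{(u^{\mathrm T}\mathbf x)^2/C_x\}\le2$ for every unit vector $u$.

**(C3)** For each $a$, the window satisfies $|\mathcal A_a|\le p_0$, and there is a matrix $\Gamma_a$ such that $\mathbf x_{\mathcal A_a^c}-\Gamma_a\mathbf x_{\mathcal A_a\setminus\{a\}}$ is independent of $\mathbf x_{\mathcal A_a}$.

Conditions (C1) and (C2) impose no symmetry on the noise or the covariates. Condition (C3) is used only in Theorem 4, and $\Gamma_a$ need not be known. It holds for independent blocks of covariates, with arbitrary dependence inside each block. It also holds for Gaussian covariates if $\mathcal A_a$ contains the support of row $a$ of $\Sigma^{-1}$. In particular, it holds with $p_0=3$ for the design simulated by Chen et al. (2023).

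The first result is exact and does not require a noise density.

**Theorem 1.** *Fix the designs, and let the errors be i.i.d.*

*(i) If $\mathbf W_\pi$ has full column rank, then $D_\pi-\beta^*$ and $\beta^*-D_\pi$ have the same distribution.*

*(ii) If (2.3) holds and $E|\varepsilon|^\delta\le C_\delta$, then $E|D_{\pi_l}-\beta^*|_2^4\le n^C$ and $ET=\beta^*$. Hence $E\overline\beta=\beta^*$ whenever at least one node reports.*

For $q\ge2$, define
$$\eta_q=h^{-2}\{(p+q\log n)/n\}^{1/2}.$$

**Theorem 2.** *Assume (C1), (C2), $h\le c$ and $\eta_2\le c$. Each node reports with probability at least $1-e^{-cn}$. For every $m\ge1$ and $1\le L\le n/2$,*
$$E(\overline\beta\mid M\ge1)=\beta^*,\qquad\Big\|N\operatorname{cov}(\overline\beta\mid M\ge1)-\Big(1+\frac1L\Big)\sigma^2\Sigma^{-1}\Big\|_{\rm op}\le C(h+\eta_2).$$
*If $h\to0$, $\eta_2\to0$ and $L\to\infty$, then along any sequence of $m$ and of nonzero vectors $u\in\mathbb R^p$,*
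$$\frac{N^{1/2}u^{\mathrm T}(\overline\beta-\beta^*)}{\sigma(u^{\mathrm T}\Sigma^{-1}u)^{1/2}}\longrightarrow\mathcal N(0,1)\quad\text{in distribution}. \tag{3.1}$$

With $h=\{(p+\log n)/n\}^{1/6}$, the only growth condition is $p=o(n)$. Averaged LS needs the same condition to match pooled LS. Indeed, under a Gaussian design, its covariance is $\operatorname{var}(\varepsilon)\Sigma^{-1}/\{m(n-p-2)\}$.

We next consider support recovery. Let $\mathcal S=\operatorname{supp}(\beta^*)$ and $s=|\mathcal S|$. For a sufficiently large constant $C_0$, put
$$q=2\log\{\max(p,n)\},\qquad\lambda=C_0(q/N)^{1/2},\qquad\widehat\beta_a=\overline\beta_aI(|\overline\beta_a|>\lambda).$$

**Theorem 3.** *Assume (C1), (C2), $h\le c$ and*
$$q^3(p+q\log n)\le cnh^4. \tag{3.2}$$
*For every $m\ge1$, with probability at least $1-C/\max(p,n)$,*
$$|\overline\beta-\beta^*|_\infty\le\lambda,\qquad\operatorname{supp}(\widehat\beta)\subseteq\mathcal S,\qquad|\widehat\beta-\beta^*|_2\le2s^{1/2}\lambda.$$
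*On the same event, $\operatorname{supp}(\widehat\beta)=\mathcal S$ if $\min_{a\in\mathcal S}|\beta_a^*|>2\lambda$.*

The moment assumption serves only to control extremely rare local failures. Without it, (3.1) still holds when $\log m=o(nh^4)$, and Theorem 3 holds with an additional failure probability $me^{-cnh^4}$. Since $\eta_2\to0$ implies $\log n=o(nh^4)$, this covers every $m$ that is polynomial in $n$.

**Theorem 4.** *Assume (C1)–(C3), that $f$ is fixed and everywhere positive, and that $|\beta^*|_2\le C_\beta$. Allow the constants to depend on $f$ and $C_\beta$. Let $h\le c$, and assume (3.2) with its term $p$ replaced by $p_0$, keeping $q=2\log\{\max(p,n)\}$.*

*Then the windowed algorithm satisfies the conclusions of Theorem 3. Given that coordinate $a$ receives at least one report, $\overline\beta_a$ is exactly unbiased, and*
$$\Big|N\operatorname{var}(\overline\beta_a)-\Big(1+\frac1L\Big)\sigma^2(\Sigma^{-1})_{aa}\Big|\le C\Big\{h+\frac1{h^2}\Big(\frac{p_0+\log n}n\Big)^{1/2}+\frac{n_0}n+E|\widetilde\beta-\beta^*|_2\Big\}.$$

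Thus $\log p$ may grow as a power of $n$. The pilot affects the variance but never the bias. Its consistency, at any rate, is enough for the last term to vanish.

We now compare these results with earlier work.

Chen et al. (2023) use several rounds and assume $n\ge N^\omega$ for some $\omega>0$, $s=O(n^r)$ with $r<1/3$, and an irrepresentable condition. Tan et al. (2022) also use several rounds. Theorems 3 and 4 need one round and none of those three assumptions. On the other hand, those papers treat $p\gg n$ without (C3), which we do not.

Theorem 2 is also informative for a single node. Normal approximations for contrasts in quantile regression under general designs require roughly $p^3=o(n)$ (He and Shao, 2000), or $p^{8/3}=o(n)$ after smoothing (He et al., 2023). Under independent noise, our modified estimator needs only $p=o(n)$. Lei et al. (2018) obtain coordinatewise normality of smooth M-estimates about their *means* when $p$ is proportional to $n$. Our variance bound adapts the leave-one-out method of El Karoui (2018).

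Permuted copies of a design have been used to construct valid tests by Lei and Bickel (2021) and by Guan (2024), whose augmented regression is the closest precursor of (2.1). Comparing a variable with its copy also underlies knockoffs (Barber and Candès, 2015). Differencing pairs of observations is a classical way to symmetrize noise (Honoré and Powell, 1994). Our contribution is to turn this symmetry into an unbiased point estimate with the full CQR efficiency.

Finally, the result bears on the recent discussion of the Gauss–Markov theorem. Requiring unbiasedness under all error laws with mean zero and finite covariance forces linearity (Portnoy, 2022; Pötscher and Preinerstorfer, 2022). Requiring it under all independent, possibly heteroscedastic errors leaves LS optimal in the homoscedastic case (Hansen, 2022). Smaller models admit linear-plus-quadratic improvements; see Lei and Wooldridge (2022). Theorem 2 shows that, under i.i.d. errors, unbiased slope estimators reach the variance (1.2), even when the noise has no mean.

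## 4. Averaging without the Copy

Dimension-dependent bias in M-estimation has been known since Huber (1973); see also Mammen (1989). In place of a simulation, we verify that it occurs under our conditions.

Let $K=1$, and fix $h\le c$. Take $\mathbf x=(X_1,(1+X_1/2)^{1/2}\zeta^{\mathrm T})^{\mathrm T}$, where $X_1$ and the $p-1$ entries of $\zeta$ are independent random signs. Then (C2) holds with $\Sigma=I_p$. Evaluate $\psi=\ell_1'$ and its derivatives at $\varepsilon-\alpha$, where $\alpha$ solves $E\psi(\varepsilon-\alpha)=0$. Define
$$B_h=\frac{E\psi''\,E\psi^2}{4(E\psi')^3}-\frac{E(\psi\psi')}{2(E\psi')^2}.$$

**Proposition 1.** *Assume (C1), $\log n=o(p)$, $p=o(n)$ and $\log m=o(n)$. The average $\check\beta$ of the local fits computed without the copy satisfies*
$$\check\beta_1-\beta_1^*=\{B_h+o(1)\}\,p/n+O_p(N^{-1/2}).$$
*If $\tau_1=1/2$ and $f$ is continuously differentiable, then $B_h\to-f'(\alpha_1^*)/\{16f(\alpha_1^*)^3\}$ as $h\to0$.*

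When $B_h\ne0$, the bias dominates as soon as $mp^2/n\to\infty$. For example, with $p=n^{3/4}$, the error in this coordinate has order $n^{-1/4}$ throughout the stated range of $m$. Algorithm 1 has error of order $(mn)^{-1/2}$ on the same data.

## 5. Conclusion

When the noise is independent of the covariates, the CQR efficiency is compatible with exact unbiasedness. One round of averaging therefore suffices for any number of nodes. The price is $L$ local convex fits with twice as many slopes, and a variance factor $1+1/L$.

The method does not debias the intercepts, and it relies on exchangeable errors within each node. For $p\gg n$, our results require the known windows of (C3). We leave open what averaging can achieve when these windows must be learned locally.

## Supplementary Material

### S1. Proof of Theorem 1

Under full column rank, the objective in (2.1) is coercive and strictly convex, so its minimizer is unique. Writing $b=\beta^*+d$, the objective is
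$$\sum_{i,k}\ell_k(\varepsilon_i-\alpha_k-\mathbf x_i^{\mathrm T}d-\mathbf x_{\pi(i)}^{\mathrm T}b').$$
Replace each $\varepsilon_i$ by $\varepsilon_{\pi(i)}$, and reindex the sum by $\pi$. Since $\pi^2$ is the identity, this exchanges $d$ and $b'$. Hence the replacement acts on the minimizer as
$$(\widehat\alpha,\ \widehat b-\beta^*,\ \widehat b')\longmapsto(\widehat\alpha,\ \widehat b',\ \widehat b-\beta^*). \tag{S1}$$
It preserves the law of the errors and changes the sign of $D_\pi-\beta^*$. This proves (i).

For (ii), let $v_k=\widehat\alpha_k\mathbf 1+\mathbf X(\widehat b-\beta^*)+\mathbf X_\pi\widehat b'$. The leverage bound in (2.3) gives
$$|v_k|_\infty^2\le\kappa|v_k|_2^2\le\kappa|v_k|_\infty|v_k|_1,$$
so $|v_k|_\infty\le\kappa|v_k|_1$. It also forces $n\ge1/\kappa>\nu$.

Let $\varepsilon_\star$ be the $(\nu+1)$th largest of the $|\varepsilon_i|$. For the $\nu$ largest errors, $\rho_{\tau_k}(\varepsilon_i-v_{ki})-\rho_{\tau_k}(\varepsilon_i)\ge-|v_{ki}|$. For the others, this difference is at least $\tau|v_{ki}|-2\varepsilon_\star$. Comparing the minimizer with the point $(0,\beta^*,0)$ gives
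$$nK\ge\sum_k\{\tau|v_k|_1-2\nu|v_k|_\infty-2n\varepsilon_\star\}\ge\frac\tau2\sum_k|v_k|_1-2nK\varepsilon_\star.$$
The eigenvalue bound in (2.3) now yields $|D_\pi-\beta^*|_2\le Cn(1+\varepsilon_\star)$. Moreover,
$$E\varepsilon_\star^{(\nu+1)\delta}\le\sum_{|\mathcal I|=\nu+1}E\prod_{i\in\mathcal I}|\varepsilon_i|^\delta\le(nC_\delta)^{\nu+1}.$$
Since $(\nu+1)\delta>4$, the moment bound follows. An integrable symmetric vector has mean zero, so (i) gives unbiasedness. ∎

### S2. Linearization up to a deterministic shift

Let $\psi_k=\ell_k'$. Then
$$|\psi_k|\le1,\qquad0<\psi_k'\le C/h,\qquad|\psi_k''|\le C/h^2.$$
If $G$ is an independent standard logistic variable, then $\psi_k(u)=\tau_k-\operatorname{pr}(u+hG\le0)$. Let $\alpha_{k,h}$ be the $\tau_k$th quantile of $\varepsilon+hG$, so that $E\psi_k(\varepsilon-\alpha_{k,h})=0$. Define
$$f_k=E\psi_k'(\varepsilon-\alpha_{k,h}),\quad\mu=\frac1K\sum_kf_k,\quad\Psi(\varepsilon)=\frac1K\sum_k\psi_k(\varepsilon-\alpha_{k,h}),\quad\sigma_h^2=\frac{E\Psi^2}{\mu^2}.$$

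A Lipschitz density is bounded. Therefore the distribution function and density of $\varepsilon+hG$ are uniformly within $Ch$ of those of $\varepsilon$. For $h\le c$, it follows that $\alpha_{k,h}=\alpha_k^*+O(h)$ and $f_k=f(\alpha_k^*)+O(h)$. Also, $\psi_k(\varepsilon-\alpha_{k,h})$ is within $Ch$ of $\tau_k-I(\varepsilon\le\alpha_k^*)$ in $L^1$. Consequently,
$$c\le f_k\le C,\qquad|\sigma_h^2-\sigma^2|\le Ch. \tag{S2}$$

Fix a matching $\pi$. Let $w_{ik}\in\mathbb R^{K+2p}$ stack the $k$th coordinate vector of $\mathbb R^K$, $\mathbf x_i$ and $\mathbf x_{\pi(i)}$. Put $e_{ik}=\varepsilon_i-\alpha_{k,h}$ and
$$Q(\theta)=\frac1{nK}\sum_{i,k}\ell_k(e_{ik}-w_{ik}^{\mathrm T}\theta).$$
Its minimizer is $\widehat\theta=(\widehat\alpha-\alpha_h,\widehat b-\beta^*,\widehat b')$. Independence of the noise and the covariates gives $E\nabla Q(0)=0$ and
$$H=E\nabla^2Q(0)=\operatorname{diag}(f_1/K,\dots,f_K/K,\ \mu\Sigma,\ \mu\Sigma).$$
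The eigenvalues of $H$ lie in $[c,C]$.

The $n/2$ pairs $g=\{i,\pi(i)\}$ contribute independent terms to $Q$. Let $Q^g$ be $Q$ with the terms of pair $g$ deleted, and let $\widehat\theta^g$ be its minimizer.

**Lemma 1.** *Let $p+\log n\le t\le cnh^4$ and $r=(t/n)^{1/2}$. There are a constant $A$ and an event $\mathcal E_t$, of probability at least $1-e^{-t}$, on which the following hold.*

*(a) $\max_{i,k}|w_{ik}|_2^2\le Ct$ and $\|n^{-1}\sum_{i,k}w_{ik}w_{ik}^{\mathrm T}\|_{\rm op}\le C$.*

*(b) On the ball $|\theta|_2\le Ar$, the Hessians of $Q$ and of every $Q^g$ are within $Cr/h^2\le\Lambda_{\min}(H)/2$ of $H$ in operator norm.*

*(c) The minimizers $\widehat\theta$ and $\widehat\theta^g$ exist, are unique, and have norm at most $Ar/2\le1$.*

*Proof.* For fixed $k$, the vectors $w_{ik}$ are sub-Gaussian, and they are independent within each half of the sample. By the Cauchy–Schwarz inequality,
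$$E\exp\Big\{c\sum_{i\in\mathcal I}(w_{ik}^{\mathrm T}u)^2\Big\}\le2^{|\mathcal I|}$$
for each index set $\mathcal I$ and unit vector $u$. Take a union bound over $k$, a $1/4$-net of size at most $9^{K+2p}$, and the at most $(en/j)^j$ sets of each size $j$. With probability at least $1-e^{-t}/2$,
$$\sum_{i\in\mathcal I}(w_{ik}^{\mathrm T}u)^2\le C\{t+|\mathcal I|\log(en/|\mathcal I|)\} \tag{S3}$$
for all $k$, all nonempty $\mathcal I$ and all unit $u$.

Sub-Gaussian concentration and Bernstein's inequality, applied to the independent pairs on the same net, give
$$|\nabla Q(0)|_2\le Cr,\qquad\|\nabla^2Q(0)-H\|_{\rm op}\le Cr/h \tag{S4}$$
with probability at least $1-e^{-t}/2$. Let $\mathcal E_t$ be the event on which (S3) and (S4) hold. Part (a) follows from (S3).

Let $|\theta|_2\le Ar$, and put $\mathcal I_z=\{i:|w_{ik}^{\mathrm T}\theta|>z\}$. Part (a) gives $|\mathcal I_z|/n\le\min(1,CA^2r^2/z^2)$. Using (S3) and $x\log(e/x)\le Cx^{3/4}$ on $(0,1]$, we obtain
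$$\sum_i(w_{ik}^{\mathrm T}u)^2\min(h,|w_{ik}^{\mathrm T}\theta|)=\int_0^h\sum_{i\in\mathcal I_z}(w_{ik}^{\mathrm T}u)^2\,dz\le C(ht+Anr).$$
Since $|\psi_k'(e-z)-\psi_k'(e)|\le Ch^{-2}\min(h,|z|)$, it follows that
$$\|\nabla^2Q(\theta)-H\|_{\rm op}\le C(1+A)r/h^2.$$
Deleting a pair changes the gradient by at most $Ct^{1/2}/n$ and the Hessian by at most $Ct/(nh)$. Thus the same bounds hold for each $Q^g$.

Choose $A$ large, according to the gradient bound in (S4), and then take the constant in $t\le cnh^4$ small. This gives (b). Each objective is then strongly convex on the ball, and exceeds its value at zero everywhere on the sphere of radius $Ar/2$. Convexity gives (c). ∎

Define $\theta^\circ=\widehat\theta$ if the minimizer is unique and has norm at most one, and $\theta^\circ=0$ otherwise. Put $\widetilde\theta=-H^{-1}\nabla Q(0)$. Define $\theta^{\circ g}$ and $\widetilde\theta^g$ from $Q^g$ in the same way.

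We use the following inequality of Rio (2009). For martingale differences $d_j$ and $q\ge2$,
$$\Big\|\sum_jd_j\Big\|_q^2\le(q-1)\sum_j\|d_j\|_q^2. \tag{S5}$$

**Lemma 2.** *Let $q\ge2$, $h\le c$ and $\eta_q\le c$. For every unit vector $u$, the variable $Z=u^{\mathrm T}(\theta^\circ-\widetilde\theta)$ satisfies*
$$\|Z-EZ\|_q\le Cq^{3/2}\eta_qn^{-1/2}.$$

*Proof.* Take $t=p+4q\log n$ in Lemma 1, so that $r/h^2\le2\eta_q$. Let $Z^g=u^{\mathrm T}(\theta^{\circ g}-\widetilde\theta^g)$, which does not depend on pair $g$. We show that
$$\|Z-Z^g\|_q\le Cqr/(nh^2). \tag{S6}$$
The Doob martingale increment of $Z$ at pair $g$ has $L^q$ norm at most $2\|Z-Z^g\|_q$. Hence (S5) and (S6) prove the lemma.

Work first on $\mathcal E_t$. Put $J=\nabla^2Q^g(\widehat\theta^g)$ and
$$v=\frac1{nK}\sum_{i\in g,\,k}\psi_k(e_{ik}-w_{ik}^{\mathrm T}\widehat\theta)w_{ik},\qquad v_0=\frac1{nK}\sum_{i\in g,\,k}\psi_k(e_{ik})w_{ik}.$$
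Then $\nabla Q^g(\widehat\theta)=v$, $\nabla Q^g(\widehat\theta^g)=0$ and $\widetilde\theta-\widetilde\theta^g=H^{-1}v_0$. Strong convexity gives
$$|\widehat\theta-\widehat\theta^g|_2+|J^{-1}v|_2\le Ct^{1/2}/n. \tag{S7}$$
In particular, $\widehat\theta^g+J^{-1}v$ lies in the ball of Lemma 1.

By Taylor's theorem, the Cauchy–Schwarz inequality and Lemma 1(a),
$$|\nabla Q^g(\widehat\theta^g+J^{-1}v)-v|_2\le\frac C{h^2}\Big\{\frac1n\sum_{i'\notin g,\,k'}(w_{i'k'}^{\mathrm T}J^{-1}v)^4\Big\}^{1/2}.$$
Apply strong convexity again, and use $|\psi_k|\le1$. The vector $\omega=\widehat\theta-\widehat\theta^g-J^{-1}v$ satisfies
$$|\omega|_2\le\frac C{n^2h^2}\Big\{\frac1n\sum_{i'\notin g,\,k'}\ \sum_{i\in g,\,k}(w_{i'k'}^{\mathrm T}J^{-1}w_{ik})^4\Big\}^{1/2}. \tag{S8}$$

Now decompose
$$Z-Z^g=u^{\mathrm T}\omega+u^{\mathrm T}(J^{-1}-H^{-1})v+u^{\mathrm T}H^{-1}(v-v_0).$$
By (S7), $|w_{ik}^{\mathrm T}\widehat\theta|\le|w_{ik}^{\mathrm T}\widehat\theta^g|+Cr^2$. The last two terms are therefore bounded in absolute value by
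$$\frac Cn\sum_{i\in g,\,k}|u^{\mathrm T}(J^{-1}-H^{-1})w_{ik}|\quad\text{and}\quad\frac C{nh}\sum_{i\in g,\,k}|u^{\mathrm T}H^{-1}w_{ik}|\big(|w_{ik}^{\mathrm T}\widehat\theta^g|+r^2\big). \tag{S9}$$

Let $\mathcal E^g$ be the event that $\widehat\theta^g$ is unique and that $\widehat\theta^g$, $J$ and the rows outside $g$ obey their bounds in Lemma 1. This event contains $\mathcal E_t$ and depends only on the other pairs. Conditional on those pairs, every linear form $z^{\mathrm T}w_{ik}$ with $i\in g$ has $L^{2q}$ norm at most $Cq^{1/2}|z|_2$.

Bound the indicator of $\mathcal E_t$ by that of $\mathcal E^g$, and apply the Minkowski and Hölder inequalities. The right side of (S8) and the two expressions in (S9) then have $L^q$ norms at most
$$\frac{Cqr^2}{nh^2},\qquad\frac{Cq^{1/2}r}{nh^2},\qquad\frac{Cqr}{nh},$$
respectively. Each is within the bound (S6).

Off $\mathcal E_t$, we have $|Z-Z^g|\le2+|u^{\mathrm T}H^{-1}v_0|$. By Hölder's inequality, this part contributes at most $Cq^{1/2}e^{-t/(2q)}\le Cq^{1/2}n^{-2}$. This proves (S6). ∎

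### S3. Proofs of Theorems 2 and 3

*Reporting probability.* The first $n/2$ rows of $\mathbf W_\pi$ are i.i.d. and sub-Gaussian, with second moment matrix $\operatorname{diag}(1,\Sigma,\Sigma)$. Since $(p+\log n)/n$ is small, the net argument gives $\Lambda_{\min}(\mathbf W_\pi^{\mathrm T}\mathbf W_\pi)\ge c_1n$ with probability at least $1-e^{-cn}$. With probability of the same form, all squared row norms are at most $\kappa c_1n$. These two bounds imply (2.3). A union bound over $l$ shows that the reporting indicator $I$ of a node satisfies $\varpi=\operatorname{pr}(I=0)\le e^{-cn}$.

*Decomposition at one node.* For matching $\pi_l$, let $D_l^\circ$ be the second block of $\theta^\circ$ minus its third block. Define $U_l$ from $\widetilde\theta$ in the same way. Then
$$I(T-\beta^*)=U+R+V, \tag{S10}$$
where
$$U=\frac1L\sum_lU_l,\qquad R=\frac1L\sum_l(D_l^\circ-U_l),\qquad V=\frac1L\sum_l\{I(D_{\pi_l}-\beta^*)-D_l^\circ\}.$$
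The exchange (S1) preserves $|\widehat\theta|_2$, so $ED_l^\circ=0$. Together with Theorem 1 and $EU_l=0$, this shows that *all three terms in (S10) have mean exactly zero*.

The linear term is
$$U=\frac{\Sigma^{-1}}{n\mu}\sum_{i=1}^n\Big(\mathbf x_i-\frac1L\sum_l\mathbf x_{\pi_l(i)}\Big)\Psi(\varepsilon_i).$$
Its summands are uncorrelated, and the indices $i,\pi_1(i),\dots,\pi_L(i)$ are distinct. Hence
$$\operatorname{cov}(U)=(1+1/L)\sigma_h^2\Sigma^{-1}/n. \tag{S11}$$

Since each $D_l^\circ-U_l$ is centered, Lemma 2 in the direction $(0,u,-u)/\sqrt2$ gives
$$\|u^{\mathrm T}R\|_q\le Cq^{3/2}\eta_qn^{-1/2}\qquad(|u|_2=1). \tag{S12}$$

For $V$, apply Lemma 1 with $t=cnh^4$. The event that $I=0$, or that truncation occurs for some $l$, has probability at most $ne^{-cnh^4}$. Outside this event, $V=0$. Theorem 1(ii) and the Cauchy–Schwarz inequality give $E|V|_2^2\le n^Ce^{-cnh^4}$. Because $nh^4\ge\eta_2^{-2}\log n$ and $\eta_2$ is sufficiently small, the polynomial factors can be absorbed:
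$$\operatorname{pr}(V\ne0)+E|V|_2^2\le e^{-cnh^4}\le n^{-4}. \tag{S13}$$

*Proof of Theorem 2.* Unbiasedness follows from Theorem 1. By (S2) and (S10)–(S13), for every unit vector $u$,
$$nE[I\{u^{\mathrm T}(T-\beta^*)\}^2]=(1+1/L)\sigma^2u^{\mathrm T}\Sigma^{-1}u+O(h+\eta_2). \tag{S14}$$
Given $I_1,\dots,I_m$, the reported estimates are i.i.d. and unbiased. Therefore
$$\operatorname{cov}(\overline\beta\mid M\ge1)=E(M^{-1}\mid M\ge1)\operatorname{cov}(T\mid I=1).$$
For $M\ge1$, we have $0\le m/M-1\le2(m-M)/(M+1)$. The binomial formula gives $E\{(m-M)/(M+1)\}\le\varpi/(1-\varpi)$. Thus $E(m/M\mid M\ge1)=1+O(e^{-cn})$ uniformly in $m$, and the covariance bound follows.

Let bars over $U,R,V$ denote averages over all $m$ nodes. When $M\ge1$,
$$\overline\beta-\beta^*=(m/M)(\overline U+\overline R+\overline V). \tag{S15}$$
Under the assumptions of (3.1), $m/M\to1$ in probability. For unit $u$, the terms $u^{\mathrm T}\overline R$ and $u^{\mathrm T}\overline V$ are centered, with variance $o(1/N)$. The part of $u^{\mathrm T}\overline U$ involving permuted covariates is centered, with variance $O\{1/(NL)\}$. What remains is
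$$(N\mu)^{-1}\sum_{i=1}^Nu^{\mathrm T}\Sigma^{-1}\mathbf x_i\Psi(\varepsilon_i).$$
Lyapunov's theorem and (S2) give (3.1). ∎

*Proof of Theorem 3.* For each $l$, the node average of $U_l$ is a sum of independent, centered, sub-Gaussian contributions from the pairs. Hence $\|\overline U_a\|_q\le C(q/N)^{1/2}$ for each coordinate $a$. By (S5), (S12) and (3.2),
$$\|\overline R_a\|_q\le Cq^2\eta_qN^{-1/2}\le C(q/N)^{1/2}.$$
Markov's inequality shows that $|\overline U_a+\overline R_a|\le C(q/N)^{1/2}$ except with probability $e^{-q}$. Also,
$$\operatorname{pr}(|\overline V_a|>N^{-1/2})\le ne^{-cnh^4}\le e^{-q},\qquad\operatorname{pr}(M<m/2)\le2\varpi\le2e^{-q}.$$
A union bound and (S15) give $|\overline\beta-\beta^*|_\infty\le\lambda$ with the stated probability. On this event, thresholding removes every zero coefficient, makes an error of at most $2\lambda$ in each other coordinate, and retains every coefficient larger than $2\lambda$ in absolute value. ∎

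The moment assumption entered these arguments only through the mean and second moment of $V$. Without it, $V=0$ at every node with probability at least $1-me^{-cnh^4}$. This proves the statement following Theorem 3.

### S4. Proof of Theorem 4

Fix a node and a coordinate $a$. Condition on the pilot, and put $\Delta=\beta^*-\widetilde\beta$, so that $|\Delta|_2\le2C_\beta$. Write $\mathcal A=\mathcal A_a$ and $\xi=\mathbf x_{\mathcal A^c}-\Gamma_a\mathbf x_{\mathcal A\setminus\{a\}}$. By (C3),
$$Y-\mathbf x^{\mathrm T}\widetilde\beta=\mathbf x_{\mathcal A}^{\mathrm T}\gamma+\varepsilon_\Delta,\qquad\gamma_a=\Delta_a,\qquad\varepsilon_\Delta=\varepsilon+\xi^{\mathrm T}\Delta_{\mathcal A^c},$$
where $\varepsilon_\Delta$ is independent of $\mathbf x_{\mathcal A}$. Independence also gives
$$E(\xi^{\mathrm T}\Delta_{\mathcal A^c})^2\le E(\mathbf x_{\mathcal A^c}^{\mathrm T}\Delta_{\mathcal A^c})^2\le c_0|\Delta|_2^2.$$

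We check (C1) uniformly in $a$ and $\Delta$. The density $f_\Delta(z)=Ef(z-\xi^{\mathrm T}\Delta_{\mathcal A^c})$ is $C_L$-Lipschitz. The $\delta$th absolute moment of $\varepsilon_\Delta$ is bounded, so its $K$ quantiles lie in a fixed compact interval. Since $f$ is continuous and positive, Chebyshev's inequality bounds $f_\Delta$ below on that interval.

The density and distribution function of $\varepsilon_\Delta$ are uniformly within $C|\Delta|_2$ of those of $\varepsilon$. Hence its variance constant (1.2) is $\sigma^2+O(|\Delta|_2)$.

We may therefore apply Theorem 1 and (S10)–(S14) conditionally on the pilot, in dimension at most $p_0$ and with sample size $n-n_0$. The reported number is unbiased for $\widetilde\beta_a+\gamma_a=\beta_a^*$, and the reporting rule does not depend on the pilot. The centering and moment bounds are uniform, so the proof of Theorem 3 applies to each coordinate, conditionally on all the pilots. A union bound over the $p$ coordinates gives its conclusions.

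For the variance, average (S14) over the pilot and argue as for Theorem 2. It remains to show that $(\Sigma_{\mathcal A\times\mathcal A}^{-1})_{aa}=(\Sigma^{-1})_{aa}$. The residual from the linear projection of $X_a$ on $\mathbf x_{\mathcal A\setminus\{a\}}$ is independent of $\xi$. It is therefore uncorrelated with every covariate other than $X_a$. Both diagonal entries equal the reciprocal of its variance. ∎

### S5. Proof of Proposition 1

The proofs of Lemmas 1 and 2 apply without the copy, with single observations in place of pairs. Now $w_i=(1,\mathbf x_i^{\mathrm T})^{\mathrm T}$ and $H=\mu I_{p+1}$, where $\mu=E\psi'$. Take $q=4$, so that $r^2\asymp p/n$. Since $h$ is fixed, the first three derivatives of $\psi$ are bounded.

Write $(w,e)=(w_1,e_1)$, and let $\vartheta=\theta^{\circ g}$ with $g=\{1\}$. Then $\vartheta$ is independent of $(w,e)$, and $E|\vartheta|_2^4=O(r^4)$.

The event $\mathcal E_t$ is symmetric in the observations. The first-order condition thus gives
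$$E\{u^{\mathrm T}w\,\psi(e-w^{\mathrm T}\widehat\theta)I(\mathcal E_t)\}=0.$$
By Lemma 1(b), (S7) and (S8), on $\mathcal E_t$ we have $|w^{\mathrm T}(\widehat\theta-\vartheta)|\le Cr^2$ and
$$w^{\mathrm T}\widehat\theta=w^{\mathrm T}\vartheta+\frac{|w|_2^2\psi(e)}{n\mu}+\chi,\qquad\|\chi I(\mathcal E_t)\|_2=O(r^3).$$
Expand $\psi$ to second order at $e$, and remove the indicator at a cost of $O(e^{-t/2})$. Uniformly over unit vectors $u$,
$$\mu\,u^{\mathrm T}E\vartheta=\frac{E\psi''}2E\{u^{\mathrm T}w(w^{\mathrm T}\vartheta)^2\}-\frac{E(\psi\psi')}{n\mu}E(u^{\mathrm T}w|w|_2^2)+O(r^3). \tag{S16}$$

The right side is $O(r^2)$, so $|E\vartheta|_2=O(r^2)$. By (S6), $|E\theta^\circ-E\vartheta|_2=O(r/n)$. Summing the squared bounds of Lemma 2 and (S6) over the coordinates now gives $E|\vartheta-\widetilde\theta^g|_2^2=O(r^4)$.

The centered vector $\widetilde\theta^g$ is independent of $w$ and has covariance $(n-1)E\psi^2I_{p+1}/(n\mu)^2$. Therefore
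$$E\{u^{\mathrm T}w(w^{\mathrm T}\vartheta)^2\}=\frac{E\psi^2}{n\mu^2}E(u^{\mathrm T}w|w|_2^2)+O(r^3).$$
Choose $u$ with $u^{\mathrm T}w=X_1$. Then $E(X_1|w|_2^2)=(p-1)/2$, and (S16) yields $u^{\mathrm T}E\theta^\circ=\{B_h+o(1)\}p/n$.

Lemma 2 gives $\operatorname{var}(u^{\mathrm T}\theta^\circ)=O(1/n)$. By Lemma 1, $\theta^\circ=\widehat\theta$ at all nodes with probability at least $1-me^{-cn}$. The expansion of $\check\beta_1$ follows.

Finally, let $\tau_1=1/2$ and $h\to0$. Then $E\psi'\to f(\alpha_1^*)$, $E\psi^2\to1/4$ and $E(\psi\psi')\to0$. Integration by parts gives $E\psi''\to-f'(\alpha_1^*)$. These limits give the limit of $B_h$. ∎
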